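# Privacy Preserving Nearest Neighbor Search with a Linear Number of Secure Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties hold $N$ records in total, each with $d$ integer attributes, and want the $k$ Euclidean nearest neighbors of every record in the combined data. The protocol of Shaneck, Kim and Kumar computes all distances between the two data sets and discloses an extended neighborhood along with each answer. We give an exact protocol for semi-honest parties that discloses only the public sizes and the requested output. It takes $O(\log\log N)$ rounds and an expected $O(13^d\,dkN)$ secure operations, each of which is an arithmetic step, a comparison, or the movement of one value by a secret permutation. For every fixed dimension this is linear in the size of the output, and hence optimal. The best previous bound known to us is $O(N\log N)$, for $k=1$ in the plane. All of our primitives can be built from oblivious transfer. We apply the protocol to simplified LOF outlier scores and to leave-one-out kNN classification, where the neighborhoods themselves remain hidden.

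## 1 Introduction

Many data mining methods begin by finding the nearest neighbors of every record. When the records belong to organizations that cannot pool them, this step has to be carried out by secure computation, and it tends to dominate the cost of the analysis.

Shaneck, Kim and Kumar [20] studied this problem for horizontally partitioned data. Their main theorem states that the $k$ nearest neighbors of a record can be computed privately, provided that a larger *Extended Nearest Neighbor Set* is also treated as output. This set can tell one party that many of the other party's records lie in a thin spherical shell. The protocol also measures the distance from each query to every remote record. For data sets of sizes $n$ and $n'$, finding all neighborhoods therefore takes $nn'$ secure distance computations.

Later work improved on both points. Qi and Atallah [18] removed the extra disclosure, with a cost per query that is linear in the remote data. Eppstein, Goodrich and Tamassia [6] found the single nearest neighbor of all $N=n+n'$ points in the plane with $O(N\log N)$ secure operations. For general $k$, one can run an optimal ordinary algorithm [4] inside an oblivious RAM [1], at a logarithmic overhead. The table gives the cost of finding all neighborhoods.

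| Protocol | Setting | Secure operations | Extra disclosure |
|---|---|---|---|
| Shaneck, Kim, Kumar [20] | any $k$, any $d$ | $\Omega(nn')$ | extended sets |
| Qi, Atallah [18], once per record | any $k$, any $d$ | $\Omega(nn')$ | none |
| Oblivious RAM [1] applied to [4] | any $k$, fixed $d$ | $O(N\log^2N+kN\log N)$ | none |
| Eppstein, Goodrich, Tamassia [6] | $k=1$, $d=2$ | $O(N\log N)$ | none |
| This paper | any $k$, fixed $d$ | $O(kN)$ expected | none |

Our main contribution is the last row, which we achieve in $O(\log\log N)$ rounds against semi-honest parties. The protocol is exact on all inputs with bounded integer coordinates, including inputs with repeated points. It relies on each party seeing its own records. From these alone, a party can divide space into $O(n/k+1)$ regions, each relevant to only $O(k)$ of its neighborhoods. One secure merge then matches the regions with the remote records.

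The cost grows as $2^{O(d)}$, so the improvement concerns dimensions up to a small multiple of $\log(N/k)$. In higher dimensions we fall back on a direct search, whose cost and privacy are those of known methods. Under the Orthogonal Vectors Conjecture, exponential dependence on $d$ is unavoidable for any protocol whose total running time is truly subquadratic.

Section 2 states the problem and develops the primitives. Section 3 presents the search protocol and proves the main theorem, and Section 4 applies it to data mining tasks. Section 5 discusses concrete cost and optimality, Section 6 covers related work, and Section 7 concludes.

## 2 Overview

### 2.1 Problem Description

Records are points of the grid $\Omega=\{0,\dots,2^w-1\}^d$, and several records may occupy the same point. Party $A$ holds $X=(x_1,\dots,x_n)$ and party $B$ holds $Y=(x_{n+1},\dots,x_N)$, where $N=n+n'$ and $n,n'\ge1$. The index of a record is its *identifier*. The first $q$ records of $A$ are the *queries*. The parameters $n,n',q,k,d,w$ are public, with $1\le q\le n$ and $1\le k<N$.

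We describe the search from the side of $A$, so records of $X$ are *local* and records of $Y$ are *remote*. Let $L_i$ consist of the $\min(k,n-1)$ other local records closest to $x_i$, as found by a fixed deterministic procedure. The *key* of record $j$ for query $i$ is

$$\mathrm{key}_i(j)=N\|x_i-x_j\|^2+j-1 .$$

The neighborhood $\mathcal N_k(x_i)$ consists of the $k$ records of $L_i\cup Y$ with the smallest keys. This is an exact set of $k$ nearest neighbors of $x_i$ among all other records, with ties resolved in favor of local ones.

The task is to compute $\mathcal N_k(x_1),\dots,\mathcal N_k(x_q)$, each in uniformly random order. Either the identifiers are given to $A$, or the result stays secret shared for later use. Taking $q=1$ gives the problem in the main theorem of [20]. Taking $q=n$, and then repeating with the roles exchanged and the records renumbered, gives all neighborhoods.

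### 2.2 Definitions

The *Z-value* $Z(x)\in\{0,\dots,2^{dw}-1\}$ of a grid point is obtained by interleaving the bits of its coordinates, starting with the most significant. An *interval* is a set of grid points with consecutive Z-values. For a power of two $s\le2^w$, a *cell* of side $s$ is a subset of $\Omega$ of the form $\prod_{a=1}^d\{sc_a,\dots,sc_a+s-1\}$ with integers $c_a$. Such a cell is an interval and has diameter $(s-1)\sqrt d$. Any two cells are nested or disjoint.

A *candidate* is a pair consisting of a key and an identifier, possibly followed by further fields. The *dummy* candidate has the key $Nd4^w$, which exceeds every real key, and is zero elsewhere. A *row* is an array of $k$ candidates. The *local row* of query $i$ lists $L_i$, filled up with dummies if necessary.

We will twice use the sequence

$$e_0=0,\qquad e_{i+1}=e_i+1+\lfloor e_i/2\rfloor. \tag{1}$$

It exceeds any $h\ge2$ after $O(\log h)$ steps, and $\sum_i2^{-e_i/2}<4$.

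### 2.3 Secure Multiparty Computation Primitives

#### 2.3.1 Arithmetic, Comparison and Permutation

Values are secret shared in a prime field large enough to hold every integer that we compare. A prime of $\ell=O(dw+\log N)$ bits suffices. The parties may input a value, open a value, add, multiply, and compare two values with a shared result. Each of these operations has *cost* one. Either party may also rearrange a shared array by a permutation known only to itself, at a cost equal to the number of field elements in the array.

Independent operations can run in the same *round*. Linear combinations, including prefix sums, need no interaction and take no rounds. Section 5 recalls how to implement these primitives.

A *shuffle* applies a uniformly random permutation from $A$ and then one from $B$. Their composition is uniform and independent of either factor.

We call a routine *oblivious* if, for each party, the joint distribution of its coins, the values opened to it, and the sequence of operations depends only on public sizes. This must hold for all admissible inputs to the routine.

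The next three lemmas are versions of known tools. We include proofs to establish the precise bounds that we need.

#### 2.3.2 Placement

**Lemma 1.** *Consider $M$ shared items of $W$ fields each, with a shared flag and a shared address. Suppose that the flagged items have the addresses $1,\dots,M'$ in some order, where $M'$ is public. They can be obliviously arranged by address at cost $O(MW)$ in $O(1)$ rounds.*

**Proof.** Give the $t$-th unflagged item the address $M'+t$, using prefix sums of the flags. The addresses now form a permutation of $1,\dots,M$. Shuffle the items, open the addresses, and move each item to its address. The opened permutation is uniform and independent of either party's coins. ∎

Placement lets us *copy forward*, as in [13]. Suppose that items $v_1,v_2,\dots$ are to be interleaved, in this order, with other items. Attach $v_j-v_{j-1}$ to the $j$-th of them, where $v_0=0$, and attach zero to the other items. After placement, prefix sums give each position a copy of the last $v_j$ at or before it, or zero if there is none.

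#### 2.3.3 Selection

We combine the method of shuffling before opening comparisons [11] with selection by sampling [7, 19].

**Lemma 2.** *From $M\ge k$ shared items of $W$ fields, $k$ items with the smallest keys can be obliviously selected at expected cost $O(MW)$ in $O(1)$ rounds.*

**Proof.** Make the keys distinct by multiplying each by $M$ and adding its position, counted from zero. Shuffle the items. Their ranks now form a uniform permutation, independent of either party's coins. Any comparison algorithm with public coins can therefore be run obliviously with its comparison results opened. It remains to give one with $O(M)$ expected comparisons and $O(1)$ rounds.

Put $\nu=\lceil\sqrt M\rceil$ and $\varepsilon=\nu^{-1/3}$. We maintain a set of $c$ active items whose $r$-th smallest member is the $k$-th smallest overall. Initially $c=M$ and $r=k$. In one phase, draw $\nu$ active items independently and uniformly, and sort them by comparing all pairs. Take as pivots the samples in positions

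$$j^-=\lfloor \nu((r-1)/c-\varepsilon)\rfloor,\qquad j^+=\lceil \nu(r/c+\varepsilon)\rceil,$$

omitting a pivot whose position is out of range. Compare all active items with the pivots. This splits them into a lower part, a middle part that includes the pivots, and an upper part. Keep the part containing the target, and update $c$ and $r$. A phase uses $O(M)$ comparisons. After three phases, compare all pairs of active items. The results always identify the $k$ smallest items.

The Dvoretzky–Kiefer–Wolfowitz inequality [15] states that the empirical distribution function of $\nu$ independent samples is everywhere within $\varepsilon$ of the true one, except with probability at most $2e^{-2\nu\varepsilon^2}$. When this holds, the rank $\sigma_j$ of the $j$-th sample among the active items satisfies

$$c(j/\nu-\varepsilon)\le\sigma_j<c(j/\nu+\varepsilon)+1 .$$

The middle part then contains the target and has at most $4\varepsilon c+2c/\nu+3\le6\varepsilon c+3$ items. The same is true if a pivot is omitted. Three such phases leave $216M/\nu+O(1)=O(\sqrt M)$ items, so the last step costs $O(M)$. Otherwise it costs at most $M^2$, and this happens with probability at most $6e^{-2M^{1/6}}$. ∎

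#### 2.3.4 Merging

The following bound is due to Blunk, Bunn, Dittmer, Lu and Ostrovsky [3]. Our proof uses successive samples in the manner of Valiant [21].

**Lemma 3.** *Given two shared sorted lists with $M$ distinct keys in total, the shared position of every key in the merged list can be obliviously computed at cost $O(M)$ in $O(\log\log M)$ rounds.*

**Proof.** Pad both lists to a common length $2^h=O(M)$ with distinct public keys larger than all real ones. Let $U_e$ and $V_e$ be the sublists of the two lists formed by the indices congruent to $1$ modulo $2^e$. One comparison merges $U_h$ and $V_h$.

Suppose that we know the positions in the merge of $U_e$ and $V_f$, which has length $\mu$. We show how to replace $U_e$ by $U_{e'}$ for $e'<e$. Put $t=2^{e-e'}$, and give the entries of $U_{e'}$ and $V_f$ consecutive serial numbers. Each entry of $U_e$ heads a group of $t$ consecutive entries of $U_{e'}$. Place $U_e$ and $V_f$ in merged order and copy these groups forward, together with their serial numbers.

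For each position $u$, write down its own entry, flagged, followed by the $t$ members of the group it holds. Flag a member if its key is strictly between the keys at positions $u$ and $u+1$. At the last position, use only the lower bound. The zeros held before the first group are never flagged.

Each entry of $U_{e'}\setminus U_e$ lies in exactly one of these gaps. The position that begins the gap holds the entry's group, since the entry lies between the head of its group and the next head. The flagged items are thus the merge of $U_{e'}$ and $V_f$, in order. Prefix sums of the flags give their positions, and placement by serial number returns the positions to the two lists. This takes cost $O(t\mu)$ and $O(1)$ rounds. The list $V_f$ can be refined in the same way.

Truncate the sequence (1) at $h$, and refine both lists from $e_{i+1}$ to $e_i$ for decreasing $i$. At that step $t\le2^{1+e_i/2}$ and $\mu\le2^{h+1-e_i}$, so its cost is $O(2^{h-e_i/2})$. The costs sum to $O(2^h)$, over $O(\log\log M)$ steps. Values are opened only inside Lemma 1. ∎

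### 2.4 Provable Security

We use the simulation definition of privacy for semi-honest parties [10]. A party's view, jointly with the outputs, must be reproducible from its own input, its output and the public parameters. With ideal primitives, the view consists of the party's input, its coins and the values opened to it. We prove that the simulation is perfect in this model. By the composition theorem [10], privacy is preserved computationally when the primitives are replaced by private protocols.

Oblivious routines with fresh coins can be composed, sequentially or in parallel. Conditioned on everything that precedes a routine, its contribution to a party's view has a fixed distribution. Steps that use no coins, open nothing and have public sizes are trivially oblivious.

## 3 Nearest Neighbor Algorithm

Suppose that $n>k$. Let $\rho_i$ be the largest distance from $x_i$ to a member of $L_i$, and define the open ball

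$$D_i=\{z\in\mathbb R^d:\|z-x_i\|<\rho_i\}.$$

Party $A$ knows these balls. They have two useful properties.

- **(P1)** Every remote member of $\mathcal N_k(x_i)$ lies in $D_i$, since any other remote record has a larger key than all $k$ members of $L_i$.
- **(P2)** At most $k$ local records, counting $x_i$ itself, lie in $D_i$.

The search proceeds as follows.

1. $A$ divides the grid into intervals that each meet few balls.
2. $B$ sorts its records by Z-value and cuts them into blocks of $k$.
3. A secure merge pairs each interval with the blocks that may have records in it.
4. Distances are computed only within these pairs.
5. The best $k$ candidates are collected for each query, without revealing how many candidates it had.

Section 3.1 gives the protocol. It calls two subroutines, which are established in Sections 3.2 and 3.3.

### 3.1 Nearest Neighbor Search

If $q(n'+k)\le13^dk(q+n')$, we use a *direct search*. For each query, $A$ inputs the local row, the parties compute the keys of all remote records, and Lemma 2 selects $k$ candidates. The selected row is then shuffled and, if desired, its identifiers are opened to $A$. This has expected cost $O(q(dn'+k))$ and takes $O(1)$ rounds.

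Otherwise we use Algorithm 1. Since $q(n'+k)/(q+n')$ is a weighted average of $q$ and $k$, in this case

$$13^dk<q\le n. \tag{2}$$

Set

$$K=9^dk,\qquad T=2\lfloor2\cdot13^dq/K\rfloor+1,\qquad T'=\lceil n'/k\rceil .$$

The two subroutines have the following effect.

- *Partition* (Theorem 2) is run by $A$ alone. It divides $\Omega$ into at most $T$ intervals. Each interval receives a list of at most $2K$ distinct queries, which includes every query whose ball meets it.
- *Grouped Selection* (Theorem 3) takes $R$ shared rows with shared nondecreasing labels. It returns the best $k$ candidates for each label, at expected cost $O(kR)$ and in $O(\log\log R)$ rounds.

---

**Algorithm 1: Nearest Neighbor Search**

1. $A$ runs Partition. It pads the result to exactly $T$ intervals by adding single values beyond $2^{dw}-1$, with empty lists. Let $[a_j,b_j]$ be the range of Z-values of the $j$-th interval, in increasing order. $A$ inputs a packet $P_j$ containing $j$, $a_j$, $b_j$ and $2K$ slots. A used slot holds a presence bit and the coordinates of a listed query. Unused slots are zero. The *stamp* of $P_j$ is $(n'+1)a_j$.

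2. $B$ sorts its records by Z-value and gives the $t$-th record $y$ the stamp $(n'+1)Z(y)+t$. It cuts the list into $T'$ blocks of $k$ and inputs a packet $P'_h$ for each block. For each record the packet holds a presence bit, the coordinates, the Z-value and the identifier. The last block is padded with zeros. The stamp of $P'_h$ is that of its first record.

3. The parties merge the two lists of packet stamps by Lemma 3 and copy both kinds of packet forward. Position $u\in\{1,\dots,T+T'\}$ now holds $P_{j(u)}$ and $P'_{h(u)}$. Here $j(u)$ and $h(u)$ count the packets of each kind up to position $u$, and $P'_0=0$.

4. For every position $u$ and slot $s$, they form a row with one entry for each of the $k$ places in $P'_{h(u)}$. A record $y$ is *live at $u$* if it is present in that packet and $a_{j(u)}\le Z(y)\le b_{j(u)}$. If $y$ is live and the slot is used, the entry is the candidate $y$ with its key for the query in that slot. Otherwise it is a dummy. The choice is made by multiplication with shared bits.

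5. For every slot $s$, they apply Grouped Selection to its $T+T'$ rows, with labels $j(u)$. This leaves one row for every pair $(j,s)$.

6. $A$ inputs the $q$ local rows and one row of dummies. It assigns to each of these rows, and to each row from step 5, the number of the corresponding query. The dummy row and the rows of unused slots get the number $q+1$. $A$ privately permutes the rows into nondecreasing order of these numbers, and inputs the numbers as labels.

7. The parties apply Grouped Selection and discard the row with label $q+1$.

8. They shuffle each remaining row. Either the identifiers are opened to $A$, or the rows stay shared.

---

#### 3.1.1 Security Analysis

**Theorem 1.** *In the semi-honest model, with the primitives of Section 2.3.1, the protocol of Section 3.1 privately computes the exact neighborhoods $\mathcal N_k(x_1),\dots,\mathcal N_k(x_q)$, in opened or in shared form, with no additional output. It takes $O(\log\log N)$ rounds and has expected cost*

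$$O\big(d\cdot\min\{\,13^dk(q+n'),\ q(n'+k)\,\}\big).$$

*In particular, the neighborhoods of all $N$ records are computed at expected cost $O(13^d\,dkN)$, which is $O(kN)$ for fixed $d$.*

**Proof.** The correctness and cost of the direct search follow from Lemma 2, so we check these for Algorithm 1. The privacy argument will cover both cases.

*Correctness.* The packet stamps are distinct. Those of $A$ are distinct multiples of $n'+1$, and those of $B$ have distinct nonzero residues modulo $n'+1$. Since $a_1=0$, the packet $P_1$ comes first. Hence $j(u)$ is nondecreasing and takes every value in $\{1,\dots,T\}$, as step 5 requires. In step 7 every label in $\{1,\dots,q+1\}$ occurs, because of the rows added in step 6.

We claim that each remote record $y$ is live at exactly one position. Suppose that $y$ lies in interval $j$ and block $h$, and let $u$ be the last position whose stamp is at most the stamp of $y$. The stamp of $P_{j'}$ is at most that of $y$ exactly when $a_{j'}\le Z(y)$, that is, when $j'\le j$. The stamp of $P'_{h'}$ is at most that of $y$ exactly when $h'\le h$. Thus $(j(u),h(u))=(j,h)$, and $y$ is live at $u$. Conversely, any position $u'$ at which $y$ is live has $(j(u'),h(u'))=(j,h)$. Since $u'=j(u')+h(u')$, we get $u'=u$.

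Fix a query $i$. By the claim, step 4 produces exactly one candidate for $i$ from each remote record whose interval lists $i$, and no others. By Theorem 2 these records include all remote records in $D_i$. By (P1), they and $L_i$ together contain $\mathcal N_k(x_i)$. Step 5 discards a real candidate only if $k$ others for the same query have smaller keys, so it keeps every remote member of $\mathcal N_k(x_i)$. Step 7 therefore returns exactly $\mathcal N_k(x_i)$.

*Cost.* We have $KT\le4\cdot13^dq+K$ and $KT'\le9^dn'+K$, and (2) gives $K<q$. Consequently

$$K(T+T')=O(13^dq+9^dn').$$

Packets have $O(Kd)$ fields, so steps 1–3 cost $O(Kd(T+T'))$. Step 4 forms $2Kk(T+T')$ candidates at cost $O(d)$ each. By Theorem 3, step 5 has expected cost $O(Kk(T+T'))$, and steps 6–8 have expected cost $O(k(KT+q))$. The total is $O(dk(13^dq+9^dn'))$.

By (2), all arrays have length polynomial in $N$. The merge and the two parallel batches of Grouped Selection thus take $O(\log\log N)$ rounds. Everything else takes $O(1)$ rounds.

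*Privacy.* All array sizes are functions of the public parameters. Until the final opening, values are opened only within Lemmas 1 and 2. The permutation in step 6 is a private input of $A$, and applying it opens nothing. By Section 2.4, the entire computation before the final opening is oblivious. Moreover, given either party's view, the other party's contribution to the last shuffle makes the order within each row uniform.

To simulate a party's view, run the protocol on that party's input, with all of the other party's records placed at the origin. If identifiers are to be opened to this party, replace the opened values by its prescribed output. The view before the opening has the correct distribution. The output consists of the correct sets, in an order that is independent of that view. The simulation is therefore perfect. ∎

### 3.2 Partition

We first bound the number of large balls near a point. This is a variant of the density property of nearest neighbor balls [16].

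**Lemma 4.** *For any $z\in\mathbb R^d$ and $\delta>0$, at most $K=9^dk$ queries satisfy both $\rho_i\ge\delta$ and $\|x_i-z\|<\rho_i+\delta$.*

**Proof.** Translate so that $z=0$. Put $\pi(x)=x$ if $\|x\|\le2\delta$, and $\pi(x)=2\delta x/\|x\|$ otherwise. In the closed ball of radius $2\delta$, choose a maximal set of centers at mutual distances at least $\delta/2$. The open balls of radius $\delta/4$ around them are disjoint and lie in a ball of radius $9\delta/4$, so there are at most $9^d$ centers. Assign each query in the statement to a center at distance less than $\delta/2$ from its image under $\pi$. Images in one class are then less than $\delta$ apart.

Let $x=x_i$ have the largest norm in its class, and let $x'$ be any member of that class. If $\|x\|\le2\delta$, then $\|x-x'\|<\delta\le\rho_i$. Otherwise put $\lambda=\max(\|x'\|,2\delta)\le\|x\|$ and $x''=\lambda x/\|x\|$. Then $x''=\frac{\lambda}{2\delta}\pi(x)$ and $x'=\frac{\lambda}{2\delta}\pi(x')$, so $\|x''-x'\|<\lambda/2$. Hence

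$$\|x-x'\|<\|x\|-\lambda+\lambda/2\le\|x\|-\delta<\rho_i .$$

In both cases the whole class lies in $D_i$. By (P2), it has at most $k$ members. ∎

Queries with $\rho_i=0$ have empty balls and can be ignored. Every other query has $\rho_i\ge1$. For such a query, let $s_i$ be the largest power of two with $s_i\le2^w$ and $(s_i-1)\sqrt d\le\rho_i$. Its *guards* are the cells of side $s_i$ that meet $D_i$. The use of guards to cut the Z-order is inspired by de Berg, Haverkort, Thite and Toma [2].

**Theorem 2.** *Suppose that $n>k$. From $X$ alone, $A$ can divide $\Omega$ into at most $T$ intervals and give each a list of at most $2K$ queries that includes every query whose ball meets it. For fixed $d$, given the radii $\rho_i$, this takes $O(q\log q+kq)$ word operations.*

**Proof.** *Each query has at most $13^d$ guards.* If $s_i=2^w$, there is only one. Otherwise $\rho_i<2s_i\sqrt d$. Extend the guards to disjoint half-open cubes of volume $s_i^d$. These lie within distance $3s_i\sqrt d$ of $x_i$. A Euclidean ball of radius $r$ has volume at most $(2\pi e/d)^{d/2}r^d$, so the number of guards is at most $(3\sqrt{2\pi e})^d<13^d$.

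*Each cell meets few large balls.* For a cell $C$, define

$$\mathrm{Big}(C)=\{i:\ D_i\cap C\ne\emptyset,\ s_i\ge\mathrm{side}(C)\}.$$

Apply Lemma 4 with any $z\in C$ and $\delta=\max(1,\operatorname{diam}C)$. Every member of $\mathrm{Big}(C)$ meets both of its conditions, so $|\mathrm{Big}(C)|\le K$.

*The intervals.* List the first and last point of every guard of every query, keeping repetitions and recording the query that owns each entry. Sort these at most $2\cdot13^dq$ endpoints by Z-value, and mark every $K$-th entry. Make each marked grid point an interval by itself. The maximal runs of unmarked grid points form the remaining intervals. There are at most $T$ intervals, and each run contains fewer than $K$ entries of the endpoint list.

For an interval $J$, let $C(J)$ be the smallest cell containing it. The list of $J$ is $\mathrm{Big}(C(J))$, together with the owners of the endpoints in $J$ if $J$ is a run. It has at most $2K$ members.

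Suppose that $D_i$ meets $J$. If $J$ is a marked point, then $C(J)$ has side $1$ and $i\in\mathrm{Big}(C(J))$. If $J$ is a run, it meets some guard $\Gamma$ of $i$. Either $J$ contains an endpoint of $\Gamma$, in which case $i$ is listed, or $J\subseteq\Gamma$, because both are intervals. In the latter case $C(J)\subseteq\Gamma$, and again $i\in\mathrm{Big}(C(J))$.

*Running time.* We count bit interleaving and finding a leading bit as word operations. For fixed $d$, the guards and the cells $C(J)$ form a family of $O(q)$ cells, each found in constant time after the sort above. Sorting the family arranges it as a forest under inclusion.

If $i\in\mathrm{Big}(C)$, then the cell of side $s_i$ containing $C$ is a guard of $i$. This guard either equals $C$ or contains the parent of $C$. Thus $\mathrm{Big}(C)$ consists of the queries that have $C$ as a guard, together with those members of the parent's set whose balls meet $C$. One pass down the forest computes all of these sets in $O(kq)$ time. ∎

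### 3.3 Grouped Selection

One query may have very many candidates, so padding every group to the largest possible size would be too expensive. We instead process fixed blocks of rows, and pass on only the groups at the ends of each block.

**Theorem 3.** *Consider $R$ shared rows whose candidates have $W$ fields. Suppose that their shared labels are nondecreasing and take exactly the values $1,\dots,G$, where $G$ is public. Suppose also that real candidates with the same label have distinct keys. One can obliviously compute, for each label, a row of its $k$ smallest candidates, at expected cost $O(kRW)$ and in $O(\log\log R)$ rounds.*

**Proof.** Pad $R$ to a power of two, using rows of dummies with label $G$. Stage $i$ receives $R_i=R/2^{e_i}$ rows with nondecreasing labels. It cuts them into consecutive blocks of

$$t_i=\min\{R_i,\ 2^{2+\lfloor e_i/2\rfloor}\}$$

rows. For each row $u$, make a copy of its block, and replace all rows with a label different from that of $u$ by dummies. Apply Lemma 2 to obtain a row $S_u$ of the $k$ smallest candidates in this copy.

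If there is only one block, flag $S_u$ whenever $u$ is the first row with its label, and stop. Otherwise flag $S_u$ when $u$ is the first row with its label in its block and that label differs from both the first and the last label of the block. Each block then passes two rows to the next stage:

- the row $S_u$ for its first row $u$, with the first label;
- a row with the last label, which is $S_v$ for its last row $v$ if the two labels differ, and consists of dummies otherwise.

All flags and choices are computed on shares. The next stage receives $2R_i/t_i=R/2^{e_{i+1}}$ rows, and their labels are nondecreasing.

A label strictly between the first and last labels of a block occurs in no other block. Its flagged row is therefore its final answer, and the label is not passed on. For every other label of the block, the best $k$ candidates in the block are passed on, without duplication. By induction, every label is flagged exactly once, with the correct row. Apply Lemma 1 to the rows $S_u$ from all stages, with the labels as addresses. There are at most $2R$ such rows.

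Stage $i$ performs $R_i$ selections on $t_ik$ items each. It takes $O(1)$ rounds and has expected cost $O(R_it_ikW)=O(kRW2^{-e_i/2})$. The properties of the sequence (1) give the stated bounds. All sizes are public, and values are opened only within Lemmas 1 and 2. ∎

### 3.4 Extension to the Multiparty Case

Suppose that $m$ parties hold $n_1,\dots,n_m$ records, with sum $N$, and have access to $m$-party versions of the primitives. A shuffle now composes one random permutation from each party, and we count it as a single permutation. Keys use a numbering of all $N$ records in which the querying party's records come first.

Run the protocol with shared output for every ordered pair of parties. For each query, replace the local candidates in its $m-1$ result rows by dummies. Add its local row once, apply Lemma 2, and shuffle the result. A remote neighbor in the full data is also among the best $k$ in the search involving its owner, so the answer is correct.

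The sum of $n_a+n_b$ over ordered pairs is $2(m-1)N$. The expected cost is thus $O(13^d\,dmkN)$ operations of the $m$-party primitives, in $O(\log\log N)$ rounds. Every shuffle is uniform from the viewpoint of any coalition that misses one party. The privacy proof of Theorem 1 therefore applies to every such semi-honest coalition.

## 4 Applications

We return to two parties. To use neighborhoods without opening them, we must be able to fetch shared information about each neighbor.

**Lemma 5.** *Let $q=n$, and suppose that every record $j$ has a shared value $v_j$ of $W$ fields. The protocol of Theorem 1 can attach $v_j$ to every occurrence of $j$ in its shared output. The additional expected cost is $O(13^dkNW)$, and the privacy guarantee and round bound are unchanged.*

**Proof.** For remote records, $B$ privately permutes the values into its sorted order, and they are appended to its packets. In the direct search they are used as they stand.

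For the local rows, $A$ knows which of $v_1,\dots,v_n$ each entry needs. Form an array of the $n$ differences $v_j-v_{j-1}$ and one zero for each of the at most $kn$ entries. Party $A$ permutes it so that the differences remain in order and each entry needing $v_j$ lies after the $j$-th difference and before the next. Prefix sums, followed by the inverse permutation, deliver the values at cost $O(knW)$.

These steps open nothing. The rest of the protocol carries $W$ more fields with each candidate. ∎

### 4.1 LOF Outlier Detection

We use the simplified score of [20], with the squared Euclidean distance suggested there:

$$\delta(x)=\sum_{z\in\mathcal N_k(x)}\|x-z\|^2,\qquad \mathrm{LOF}_k(x)=\frac{k\,\delta(x)}{\sum_{z\in\mathcal N_k(x)}\delta(z)} .$$

As in [20], we assume a secure division primitive. It returns the quotient to a public precision, or a special symbol if the denominator is zero.

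#### 4.1.1 Protocol

Run the search in both directions with shared output. A candidate's squared distance is a linear function of its key and identifier, so summation gives shares of every $\delta(x)$. Run the search again, attaching these values by Lemma 5. Summing the attached values gives the denominators. Divide, and open each score to the owner of the record.

#### 4.1.2 Security Analysis

**Theorem 4.** *In the semi-honest model, the simplified LOF scores of all records can be privately computed with each party's own scores as its only output. The protocol uses $N$ parallel divisions, and otherwise has expected cost $O(13^d\,dkN)$ and takes $O(\log\log N)$ rounds.*

**Proof.** Each neighborhood is a deterministic function of the inputs, so the two runs return the same sets and the scores are correct. The bounds follow from Theorem 1 and Lemma 5. Everything before the opening of the scores is oblivious, and the opened values are the prescribed outputs. The simulator of Theorem 1 applies. ∎

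The corresponding theorem of [20] discloses both the neighborhoods and the extended neighborhoods. Theorem 4 discloses neither.

### 4.2 SNN Clustering

The SNN clustering method of [20] works from neighbor lists that the parties agree to disclose to each other. Theorem 1 supplies these lists at expected cost $O(13^d\,dkN)$, without the extended sets. We do not address clustering with the lists hidden.

### 4.3 kNN Classification

Suppose that each record has one of $c$ class labels. Its *leave-one-out prediction* is the most frequent label among its $k$ neighbors, with ties resolved by class number. Such predictions are commonly used to choose $k$.

**Theorem 5.** *In the semi-honest model, the leave-one-out predictions of all records can be privately computed with each party's own predictions as its only output. The expected cost is $O(13^d(d+c)kN)$, in $O(\log\log N)$ rounds.*

**Proof.** Use Lemma 5, in both directions, to attach the indicator vector of each neighbor's class. Summation gives the class counts. Give class $a$ the key $c(k-\mathrm{count}_a)+a$, and select the smallest by Lemma 2. Open the selected class to the owner of the record. All earlier steps are oblivious, so the same simulator applies. ∎

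A new query that is not one of the records can be handled by the direct search. The linear bound for a batch does not extend to such queries, because (P2) uses the fact that the queries belong to $X$.

## 5 Complexity Analysis

The primitives can be implemented on additive shares from oblivious transfer (OT), each in a constant number of rounds.

- A multiplication takes $O(\ell)$ transfers of field elements [9].
- A comparison takes a garbled circuit with $O(\ell)$ gates and input bits [24].
- A private permutation of $M$ elements takes a switching network with $O(M\log M)$ transfers of $O(\ell)$-bit strings [17].

Since $\log M=O(\ell)$, every unit of cost amounts to $O(\ell)$ transfers and garbled gates. For fixed $d$, all neighborhoods are therefore found with an expected $O(kN\ell)$ transfers and gates, on strings of $O(\ell+\kappa)$ bits, where $\kappa$ is the security parameter. Garbling $N\log N$ comparisons takes on the order of $N\ell\log N$ gates. Thus, for $\ell=O(\kappa)$, the logarithmic saving at $k=1$ remains after the permutations have been paid for.

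The parties also compute on their own data in the clear. For fixed $d$, the algorithm of Callahan and Kosaraju [4] finds all local neighbor lists in $O(n\log n+kn)$ time; repeated points can be handled by running it on the distinct locations. With Theorem 2 and the sort performed by $B$, the local work is $O(N\log N+kN)$ word operations.

The only source of variation in the cost is Lemma 2. The distribution of the cost is independent of the data, and the cost is always polynomially bounded.

### 5.1 Optimality

The explicit neighbor lists contain $kN$ identifiers, and outputting them takes $kN$ operations. For fixed $d$, the cost in Theorem 1 is therefore optimal up to a constant factor. We do not claim that the number of rounds is optimal.

Williams [22, Theorem 1.3] proved that, under the Orthogonal Vectors Conjecture, finding all Euclidean nearest neighbors in dimension $\omega(\log N)$ takes $N^{2-o(1)}$ time, even with coordinates in $\{-1,0,1\}$. A protocol can be run on a single machine. Under the randomized form of the conjecture, no protocol therefore has total running time $2^{o(d)}N^{2-\varepsilon}$ for a constant $\varepsilon>0$, even when $k=1$. This concerns total time, including local work, and is not a lower bound on communication.

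### 5.2 Other Distances

The proof of Lemma 4 holds in every norm. Only the number of guards and the computation of keys depend on the Euclidean distance. Define $s_i$ using the diameter of a cell in the chosen norm. For the Manhattan distance, a ball of radius $r$ has volume $(2r)^d/d!$, and the same argument gives at most $(6e)^d<17^d$ guards. For the maximum distance it gives at most $6^d$. In both cases a key, formed from the distance instead of its square, costs $O(d)$. Theorem 1 thus holds for these distances with $17$ in place of $13$.

## 6 Related Work

Qi and Atallah [18] gave a secure selection protocol for a single nearest neighbor query, with shared output and no extended set. Our direct search follows the same plan, and we do not claim its privacy guarantee as new. Li et al. [14] applied shuffling and secure selection to LOF. SANNS [5] makes individual queries efficient in high dimensions by accepting approximate answers. Fuzzy private set intersection, for which see [23], concerns matches within a prescribed radius, and its efficient protocols typically assume that the points are suitably separated. Our radii are private and may differ by arbitrary factors.

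The closest result is that of Eppstein, Goodrich and Tamassia [6]. They build a quadtree and a well-separated pair decomposition obliviously, and obtain all nearest neighbors in the plane with $O(N\log N)$ operations. Their method also applies when the input is secret shared from the start, whereas ours needs each party to know its own records. In that setting, which is the one of [20], we remove the logarithmic factor, allow every $k$ and every fixed dimension, and use $O(\log\log N)$ rounds.

General compilers do not give our bound. Oblivious RAM has an inherent logarithmic overhead [12]. Fully homomorphic encryption [8] can make communication depend only on input and output sizes, but the underlying computation must still be evaluated under encryption. Theorem 1 bounds the amount of secure computation as well.

Several of our ingredients are known. These include the bounded overlap of nearest neighbor balls [16], Z-order decompositions for sparse families of objects [2], linear secure merging [3], shuffling before comparison [11], and copying by prefix sums [13]. What is new is the reduction of exact search to one merge between locally computed lists of public lengths. Together with Grouped Selection, it hides the uneven distribution of candidates at only a constant factor in cost.

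## 7 Conclusion

We have shown that two semi-honest parties can find the exact $k$ nearest neighbors of all their records with an expected $O(kN)$ secure operations in any fixed dimension. The protocol takes $O(\log\log N)$ rounds and reveals only its output and the public sizes. The same bound, apart from the final divisions, holds for simplified LOF scores with the neighborhoods hidden.

The constants $9^d$ and $13^d$ come from simple volume estimates, and we have not measured practical performance. It remains open whether linear cost is possible in a constant number of rounds. The cases of malicious parties and of vertically partitioned data are also open, since both affect the local computation on which the protocol depends.
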